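# A Short Proof of the Error Bounds for Submodular Function Minimization with Noisy Evaluation Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Ito (NeurIPS 2019) studied how well a submodular function on $n$ elements can be minimized with $T$ noisy oracles, each evaluated at $k$ sets. The error is $O(n^{3/2}/\sqrt{kT})$ in general and $O(n/\sqrt{kT})$ when the oracles are submodular. The corresponding lower bounds, truncated at a constant, have order $n/\sqrt{kT}$ and $n/\sqrt{2^kT}+\sqrt{n/T}$. We give short, self-contained proofs of these four bounds. Both lower bounds follow from one application of Bayes' rule, with no information theory. Both upper bounds follow from one estimator.

The second upper bound is proved for the lattice of all subsets. It was stated for every distributive lattice, but its published proof uses an inequality that fails in that generality. For general lattices we recover it only up to the square root of the height of the underlying poset. The other three bounds are proved exactly as stated.

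## 1 Introduction

*Submodular function minimization* asks for a minimizer of a set function $f$ on $[n]=\{1,\dots,n\}$ that satisfies

$$f(X)+f(Y)\ge f(X\cap Y)+f(X\cup Y). \tag{1}$$

When $f$ is an expectation, such as an average profit, its values can be sampled but not computed. Ito [12] modeled this situation by *noisy evaluation oracles* and proved two theorems, one giving algorithms and one giving lower bounds. This paper simplifies both proofs, as summarized in Table 1.

Table 1: Ingredients of the two proofs.

| Step | Ito [12] | This paper |
|---|---|---|
| Reduction of the lower bound to one round | Symmetrization, total variation, Pinsker's inequality, KL chain rule | Orthogonality of martingale increments, Cauchy–Schwarz |
| One round, submodular oracles | KL estimate using a quadratic bound on the logarithm and a count of preimages | One Bayes update |
| One round, general oracles | A second KL estimate | The case $k=1$ of the same lemma |
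| Gradient estimation | Two estimators, two moment computations | One estimator with immediate moments |
| Use of submodularity | Cited convexity theorem and cited norm bound | One telescoping sum |

The main simplification is in the lower bound. The hard instance hides $n$ independent signs, and we follow the posterior mean of each sign given the other signs and the observations. The queries of a round cut $[n]$ into cells, and the answers concern one random cell $A$. Only the posterior means inside $A$ move, each by $O(\varepsilon/|A|)$, where $\varepsilon$ is the signal strength. Summing the squared moves finishes the proof. This replaces Lemmas 3, 4 and 5 of [12]. It also shows that $n/\sqrt{kT}$ is the optimal rate under submodular oracles, for every $2\le k\le n+1$, among algorithms whose queries within a round are nested.

For the upper bound we keep the projected gradient scheme of [11; 12] and shorten its analysis.

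## 2 Related Work

*Gradient methods for submodular minimization* with partial feedback go back to Hazan and Kale [11]. The ingredients of Section 5 are known. The greedy inequality is due to Edmonds [9], the norm bound appears in [11; 13], and the gradient descent calculation is the standard one [16]. Our estimator is a variant of Ito's difference estimator, whose second moment he also bounded without assuming submodular oracles. Later work treats stochastic $L^\natural$-convex minimization [15] and dynamic regret [10].

*Distribution estimation under communication constraints* offers the closest alternative route to the lower bound. We use Ito's hard instances, which resemble a construction for linear bandits [8]. Their underlying samples follow Paninski's perturbed uniform distributions [14], and $k$ oracle answers form a $k$-bit message about one sample. Lower bounds for such messages have been proved through Fisher information and van Trees inequalities [5; 7], and through Assouad-type information bounds [1; 2]. Squared posterior means also appear in [1, Lemma 11], where Pinsker's inequality relates them to mutual information. We bound them directly and use none of these results.

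Treating one sign at a time is Assouad's idea [3]. Summing the squared increments of a posterior martingale is a classical device in repeated games [4]. Our contribution is the observation that, on this instance, these two ideas and an explicit Bayes update give the whole proof.

## 3 Problem Setting

Let $L\subseteq 2^{[n]}$ be a nonempty family closed under union and intersection, and let $f:L\to[-1,1]$ be submodular. The oracles $\hat f_1,\dots,\hat f_T:L\to[-1,1]$ are independent random functions with $\mathbf E[\hat f_t(X)]=f(X)$ for all $X\in L$.

An algorithm knows $L$, $T$ and $k$. In round $t$ it uses its past observations to select up to $k$ members of $L$, and then sees their values under $\hat f_t$. Finally it outputs $\hat X\in L$, with error $E_T=f(\hat X)-\min_{X\in L}f(X)$. The following condition applies only where we say so.

**Assumption 1.** *Every $\hat f_t$ is submodular, and $k\ge2$.*

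We write $\chi_X$ for the indicator vector of $X$ and $\|\cdot\|$ for the Euclidean norm.

## 4 Our Contribution

We prove the two theorems of [12] with explicit constants.

**Theorem 1.** *Let $1\le k\le n+1$. For every $L$, some algorithm achieves*

$$\mathbf E[E_T]\le \frac{3n^{3/2}}{\sqrt{kT}}. \tag{2}$$

*Under Assumption 1 with $L=2^{[n]}$, some algorithm achieves*

$$\mathbf E[E_T]\le \frac{3n}{\sqrt{kT}}. \tag{3}$$

*For $L=2^{[n]}$, both run in time $O((k\,\mathrm{EO}+n\log n)T)$, where $\mathrm{EO}$ is the cost of one evaluation.*

**Remark.** In [12], bound (3) is stated for every $L$. Its proof rests on inequality (18) there, which bounds the estimator's second moment by $16n/\lfloor k/2\rfloor$. That inequality fails on general lattices. On the chain $L=\{\emptyset,[1],\dots,[n]\}$ every function is submodular, and $\hat f_t(X)=(-1)^{|X|}$ gives second moment $4n^2/\lfloor k/2\rfloor$. Thus neither [12] nor this paper establishes (3) for all lattices. Appendix A proves it for all lattices with an extra factor $O(\sqrt h)$, where $h$ is the height of the poset representing $L$.

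**Theorem 2.** *Let $L=2^{[n]}$ and $k\ge1$. There is a distribution of instances on which every algorithm has*

$$\mathbf E[E_T]\ge\frac14\min\Big\{1,\frac{n}{\sqrt{8kT}}\Big\}. \tag{4}$$

*There is also a distribution of instances with submodular oracles on which every algorithm has*

$$\mathbf E[E_T]\ge\frac14\min\Big\{1,\ \frac14\Big(\frac{n}{\sqrt{2^kT}}+\sqrt{\frac nT}\Big)\Big\}. \tag{5}$$

Expectations include the randomness of the instance, the oracles and the algorithm.

## 5 Algorithm

### 5.1 Preliminary

We first normalize $L$, a step that is unnecessary for $L=2^{[n]}$. Delete the elements that lie in all members of $L$ or in none, and merge elements that no member separates. If nothing remains, the problem is trivial. Otherwise, lower $k$ to the new value of $n+1$ if it exceeds it. None of our upper bounds increases.

Write $i\preceq j$ if every member of $L$ that contains $j$ contains $i$. By Birkhoff's representation theorem [6], this is a partial order and $L$ is exactly its family of down-sets. Put

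$$K=\{x\in[0,1]^n : x_i\ge x_j\text{ whenever }i\preceq j\}.$$

For $L=2^{[n]}$, this is the unit cube.

Given $x\in K$, list the elements as $\sigma(1),\dots,\sigma(n)$ by decreasing value of $x$, breaking ties by a fixed linear extension of $\preceq$. The prefixes $S_j=\{\sigma(1),\dots,\sigma(j)\}$, $0\le j\le n$, belong to $L$. Every level set $H_x(u)=\{i:x_i\ge u\}$ is one of these prefixes. For $\varphi:L\to[-1,1]$, define the *greedy vector* $g_x(\varphi)\in[-2,2]^n$ by

$$g_x(\varphi)_{\sigma(j)}=\varphi(S_j)-\varphi(S_{j-1}).$$

**Lemma 1.** *If $\varphi$ is submodular, then $g=g_x(\varphi)$ satisfies*

$$\langle g,\chi_X\rangle\le\varphi(X)-\varphi(\emptyset)\qquad(X\in L), \tag{6}$$

*with equality when $X$ is a prefix. If moreover $L=2^{[n]}$, then $\|g\|^2\le8$.*

*Proof.* For $\sigma(j)\in X$, applying (1) to $X\cap S_j$ and $S_{j-1}$ gives

$$g_{\sigma(j)}\le\varphi(X\cap S_j)-\varphi(X\cap S_{j-1}),$$

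with equality if $X$ is a prefix. The right side vanishes for $\sigma(j)\notin X$, so the sum telescopes to (6).

If $L=2^{[n]}$, we may apply (6) to $P=\{i:g_i>0\}$ and obtain

$$\|g\|_1=2\langle g,\chi_P\rangle-\langle g,\chi_{[n]}\rangle\le2\varphi(P)-\varphi(\emptyset)-\varphi([n])\le4.$$

Hence $\|g\|^2\le2\|g\|_1\le8$. ∎

### 5.2 Stochastic Gradient Descent Method

Start from $x_1=\frac12\mathbf 1$. In round $t$, form a vector $\hat g_t$ with $\mathbf E[\hat g_t\mid x_t]=g_{x_t}(f)$, and let $x_{t+1}$ be the Euclidean projection of $x_t-\eta\hat g_t$ onto $K$. Output $\hat X=H_{x_\tau}(u)$, where $\tau\in[T]$ and $u\in[0,1]$ are drawn uniformly and independently.

Let $\Gamma=\frac1T\sum_t\mathbf E\|\hat g_t\|^2$ and fix $y\in K$. Projection does not increase the distance to $y$, so

$$\|x_{t+1}-y\|^2\le\|x_t-y\|^2-2\eta\langle\hat g_t,x_t-y\rangle+\eta^2\|\hat g_t\|^2.$$

Summing over $t$, taking expectations and using $\|x_1-y\|^2\le n/4$ gives

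$$\mathbf E\langle g_{x_\tau}(f),x_\tau-y\rangle\le\frac{n}{8\eta T}+\frac{\eta\Gamma}{2}. \tag{7}$$

Take $y=\chi_{X^*}$ for a minimizer $X^*$ of $f$. Since $\mathbf E_u[\chi_{H_x(u)}]=x$, Lemma 1 yields

$$\mathbf E_u[f(H_x(u))]-f(X^*)\le\langle g_x(f),x-\chi_{X^*}\rangle.$$

So the right side of (7) bounds $\mathbf E[E_T]$. If $\Gamma\le G^2$, the choice $\eta=\sqrt{n/T}/(2G)$ gives

$$\mathbf E[E_T]\le\frac G2\sqrt{\frac nT}. \tag{8}$$

### 5.3 An Unbiased Estimator

Let $k\ge2$. Split the positions $1,\dots,n$ into $m=\lceil n/(k-1)\rceil\le4n/k$ intervals of at most $k-1$ positions each. In round $t$, choose one interval $\{a+1,\dots,b\}$ uniformly at random and query the at most $k$ prefixes $S_a,\dots,S_b$ determined by $x_t$.

The answers give coordinates $\sigma(a+1),\dots,\sigma(b)$ of $g_{x_t}(\hat f_t)$. Form $\hat g_t$ by multiplying these coordinates by $m$ and setting the others to zero. Each coordinate is kept with probability $1/m$, and $\hat f_t$ is independent of $x_t$. Therefore

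$$\mathbf E[\hat g_t\mid x_t]=g_{x_t}(f),\qquad \mathbf E\|\hat g_t\|^2=m\,\mathbf E\|g_{x_t}(\hat f_t)\|^2. \tag{9}$$

### 5.4 Proof of Theorem 1

Let $k\ge2$. Every greedy vector has squared norm at most $4n$, so (9) allows $G^2=16n^2/k$. Then (8) gives error at most $2n^{3/2}/\sqrt{kT}$, which proves (2). Under Assumption 1 with $L=2^{[n]}$, Lemma 1 allows $G^2=32n/k$, which proves (3).

Let $k=1$. The case $T=1$ is trivial because $E_T\le2$. Otherwise, run the two-point algorithm for $\lfloor T/2\rfloor\ge T/3$ steps, sending the two queries of each step to two fresh oracles. The estimator remains unbiased and has norm at most $2n$. By (8), the error is at most $\sqrt3\,n^{3/2}/\sqrt T$.

For $L=2^{[n]}$, projection clips each coordinate to $[0,1]$. A round therefore costs one sort, at most $k$ evaluations and $O(n)$ further operations. ∎

## 6 Lower Bound

### 6.1 Construction of Hard Instance

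We use the instance of [12], written with signs. Fix $0<\varepsilon\le\frac12$ and put $v(X)=2\chi_X-\mathbf 1\in\{\pm1\}^n$. Draw $\theta$ uniformly from $\{\pm1\}^n$. Given $\theta$, draw independent pairs $(I_t,s_t)\in[n]\times\{\pm1\}$ with

$$\Pr[I_t=j,\ s_t=s\mid\theta]=\frac{1+\varepsilon s\theta_j}{2n},$$

and set $\hat f_t(X)=-s_t\,v(X)_{I_t}$.

Each oracle satisfies (1) with equality and takes values in $\{\pm1\}$. Its mean given $\theta$ is $f(X)=-\frac\varepsilon n\langle\theta,v(X)\rangle$, whose minimum is $-\varepsilon$. Thus

$$E_T=\varepsilon\Big(1-\frac1n\langle\theta,v(\hat X)\rangle\Big). \tag{10}$$

### 6.2 Proof of Theorem 2

The queries of a round partition $[n]$ into nonempty *cells*: two elements share a cell when they belong to exactly the same queries.

**Lemma 2.** *If an algorithm creates at most $r$ cells in every round, then $\mathbf E\langle\theta,v(\hat X)\rangle\le2\varepsilon\sqrt{rT}$.*

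*Proof.* By conditioning on its internal randomness, assume that the algorithm is deterministic. Let $A_t$ be the cell containing $I_t$. The history $\mathcal H_t=(A_1,s_1,\dots,A_t,s_t)$ determines all answers through round $t$, and hence the next queries or the output. For each cell $A$ of round $t$,

$$\Pr[A_t=A,\ s_t=s\mid\theta,\mathcal H_{t-1}]=\frac1{2n}\sum_{j\in A}(1+\varepsilon s\theta_j). \tag{11}$$

Define $M_t\in[-1,1]^n$ by

$$M_{t,i}=\mathbf E\big[\theta_i\mid\mathcal H_t,\ (\theta_j)_{j\ne i}\big].$$

Each coordinate is a martingale in its own filtration, and $M_0=0$.

Suppose that round $t$ produces $(A,s)$. If $i\notin A$, the likelihood (11) does not involve $\theta_i$, so $M_{t,i}=M_{t-1,i}$. If $i\in A$, the likelihood is proportional to $c+\varepsilon s\theta_i$, where $c=|A|+\varepsilon s\sum_{j\in A\setminus\{i\}}\theta_j$. With $\mu=M_{t-1,i}$, Bayes' rule gives

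$$|M_{t,i}-\mu|=\left|\frac{c\mu+\varepsilon s}{c+\varepsilon s\mu}-\mu\right|=\frac{\varepsilon(1-\mu^2)}{c+\varepsilon s\mu}\le\frac{2\varepsilon}{|A|},$$

because $c+\varepsilon s\mu\ge(1-\varepsilon)|A|\ge|A|/2$. Consequently $\|M_t-M_{t-1}\|^2\le4\varepsilon^2/|A_t|$.

Given the past, each of the at most $r$ cells $A$ occurs with probability $|A|/n$, so $\mathbf E[1/|A_t|]\le r/n$. Orthogonality of martingale increments, applied to each coordinate, now gives

$$\mathbf E\|M_T\|^2=\sum_{t=1}^T\mathbf E\|M_t-M_{t-1}\|^2\le\frac{4\varepsilon^2rT}{n}.$$

Since $\hat X$ is a function of $\mathcal H_T$, the Cauchy–Schwarz inequality yields

$$\mathbf E\langle\theta,v(\hat X)\rangle=\mathbf E\langle M_T,v(\hat X)\rangle\le\sqrt{n\,\mathbf E\|M_T\|^2}\le2\varepsilon\sqrt{rT}.\qquad∎$$

Choose $\varepsilon=\frac12\min\{1,n/(2\sqrt{rT})\}$. By (10) and Lemma 2, every algorithm with at most $r$ cells per round has

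$$\mathbf E[E_T]\ge\frac\varepsilon2=\frac14\min\Big\{1,\frac{n}{2\sqrt{rT}}\Big\}. \tag{12}$$

**Proof of (5).** Any $k$ queries create at most $r=\min\{2^k,n\}$ cells. For this $r$, the quantity $n/\sqrt{rT}$ is the larger of $n/\sqrt{2^kT}$ and $\sqrt{n/T}$, so it is at least half their sum. Apply (12).

**Proof of (4).** Modify the instance by drawing a separate pair $(I,s)$ for every round and every set $X$, independently given $\theta$. The mean $f$ is unchanged. A $k$-point algorithm on this instance can be simulated by a single-point algorithm with $kT$ rounds on the original instance: send each distinct query of a round to a fresh oracle. A single query creates at most two cells. Apply (12) with $r=2$ and with $kT$ in place of $T$, choosing $\varepsilon$ accordingly. ∎

## 7 Conclusion and Open Questions

Ito's lower bounds reduce to one Bayes update and a count of cells. The count gives one further result. Since $k$ nested sets create at most $k+1$ cells, (12) shows that (3), truncated at a constant, is optimal up to a constant factor among algorithms whose queries in each round are nested. This class contains the algorithms of [12] and of Section 5, so improving the order of (3) requires incomparable queries within a round.

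We leave open the $\sqrt n$ gap between (2) and (4), and whether (3) holds on every distributive lattice.

## A Submodular Oracles on General Lattices

This appendix partly repairs the gap described in Section 4. It is not used in the proofs above. Let $h$ be the largest number of elements in a chain of $\preceq$, so that $h=1$ for $L=2^{[n]}$.

**Proposition 1.** *Under Assumption 1 with $k\le n+1$, the algorithm of Section 5 with a suitable $\eta$ achieves $\mathbf E[E_T]\le6n\sqrt{h/(kT)}$ on every $L$.*

*Proof.* Let $\ell(i)\in[h]$ be the size of a largest chain with top element $i$, and put $z_i=1-(\ell(i)-\frac12)/h$. Since $i\prec j$ implies $\ell(j)\ge\ell(i)+1$, the box $z+[-\frac1{2h},\frac1{2h}]^n$ lies in $K$.

Let $g=g_x(\varphi)$ for a submodular $\varphi:L\to[-1,1]$. For every $y\in K$, Lemma 1 gives

$$\langle g,y-x\rangle\le\mathbf E_u[\varphi(H_y(u))-\varphi(H_x(u))]\le2.$$

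Taking $y=z+\operatorname{sign}(g)/(2h)$, we obtain

$$\|g\|^2\le2\|g\|_1\le4h\big(2+\langle g,x-z\rangle\big).$$

Let $B$ be the right side of (7), so that $\mathbf E[E_T]\le B$. Apply the last display with $\varphi=\hat f_t$ and $x=x_t$, take expectations, and average over $t$. By (9), and by (7) with $y=z$, we get $\Gamma\le4mh(2+B)$.

Set $\eta=\sqrt{n/(32mhT)}$. If $4mh\eta\le1$, then

$$B\le\frac{n}{8\eta T}+4mh\eta+\frac B2=8mh\eta+\frac B2,$$

so $\mathbf E[E_T]\le16mh\eta$. If $4mh\eta>1$, the same bound holds because $E_T\le2$. Finally, $m\le4n/k$ gives

$$16mh\eta=\sqrt{\frac{8nmh}{T}}\le6n\sqrt{\frac{h}{kT}}.\qquad∎$$
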